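\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator{\val}{val}
\numberwithin{equation}{section}

\begin{document}
\title{Zero-sum Markov pure jump game over a fixed duration:\\ a short proof by contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} Guo and Zhang proved that a finite-horizon zero-sum Markov pure jump game in Borel spaces, with unbounded transition and reward rates, has a value and optimal Markov policies. They assume compact action sets, continuity in the actions, and two drift functions. We give a short proof of their theorem. In a metric built from the drift functions, the value iteration operator reduces a distance $\varepsilon$ to at most $\varepsilon/(1+\varepsilon)$. This replaces the compactness argument of the original proof, and shows that value iteration converges in that metric with error $O(1/n)$.
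\bigskip

\section{Introduction}

The subject of this note is the existence of a saddle point in a zero-sum game where two players control a pure jump process in a Borel space up to a fixed time.

Stochastic games go back to Shapley \cite{Shapley}, who obtained the value as the fixed point of a contraction. For an early continuous-time model with finitely many states, see \cite{Zachrisson}. When the transition rates are unbounded, the usual contraction estimate breaks down, and other methods have been used. Discounted games were solved by value iteration in \cite{GHL}. On a finite horizon, approximation of the rates was used in \cite{WeiChen} for nonzero-sum games with countably many states, and in \cite{ZGX} for risk-sensitive zero-sum games in Borel spaces.

The theorem that we reprove is Theorem 4.1 of Guo and Zhang \cite{GZ}. They construct a decreasing sequence of value iterates. To show that its limit is a fixed point, they choose a maximizing relaxed control at each step, extract a subsequence converging in the Young topology, and interchange a limit with a supremum. They then verify optimality using nonexplosion, moment bounds and a Dynkin formula, all quoted from \cite{GHZ}. The same decreasing iteration underlies the recent work \cite{GuoZheng} on games with stopping; see Lemma 3.2 there.

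We show that a contraction argument is available after all. The direct estimate for the value iteration operator $G$ gives a state-dependent factor, which approaches one where the rates are large. However, the first drift function bounds the difference of any two iterates. If distances are weighted by the second drift function, these two facts combine into
\[
d(G[u],G[v])\le \frac{d(u,v)}{1+d(u,v)}.
\]
The fixed point follows with no topology on controls, no subsequences, no interchange of limit and supremum, and no truncation. A single telescoping estimate for the same weight gives nonexplosion and all the integrability needed for verification. Apart from the construction of the process and basic measure theory, we quote only a minimax theorem and a measurable selection theorem, both applied to one-shot games.

Several ingredients are borrowed. The operator $G$, the treatment of the one-shot games, and the plan of finding a fixed point and then verifying it follow \cite{GZ}. The use of a second drift function to justify Dynkin's formula appears in \cite{PZ,GHZ}. The telescoping estimate is the usual Foster--Lyapunov argument, see Chapter 14 of \cite{MT}. Contractions with a nonlinear modulus such as $\varepsilon/(1+\varepsilon)$ are classical \cite{Rakotch,BW}, and they occur in dynamic programming with nonlinear discounting \cite{BJN}. What we believe to be new is that the two drift functions make $G$ such a contraction.

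Section \ref{sec:model} sets up the game. Section \ref{sec:cond} contains the conditions and two lemmas. The contraction property and the theorem are proved in Section \ref{sec:main}, and Section \ref{sec:concl} concludes.

\section{Model description}\label{sec:model}

Measurable always means Borel measurable. For a Borel space $X$, we write $\mathbb{P}(X)$ for the Borel space of probability measures on $X$ with the weak topology. The Dirac measure at $x$ is $\delta_x$, and $E[Y;\Gamma]$ is the integral of $Y$ over the event $\Gamma$.

The state space $S$ and the action spaces $A$ of the maximizer and $B$ of the minimizer are nonempty Borel spaces. At time $t\ge0$ and state $x$, the admissible actions form nonempty compact sets $A(t,x)\subseteq A$ and $B(t,x)\subseteq B$. Both multifunctions have measurable graphs. Put
\[
\mathbb{K}:=\{(t,x,a,b):a\in A(t,x),\ b\in B(t,x)\}.
\]
Jumps are governed by a nonnegative measurable kernel $\tilde q(dy|t,x,a,b)$ on $S$ given $\mathbb{K}$, which has no mass at $x$ and satisfies $q_x:=\sup_{t,a,b}\tilde q(S|t,x,a,b)<\infty$. The transition rate is the signed kernel
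\[
q(dy|t,x,a,b):=\tilde q(dy|t,x,a,b)-\tilde q(S|t,x,a,b)\,\delta_x(dy).
\]
The duration is $T\in(0,\infty)$. The reward rate $r$ on $\mathbb{K}$ and the terminal reward $g(T,\cdot)$ on $S$ are real-valued and measurable. When $(a,b)$ is replaced by $(\lambda,\mu)\in\mathbb{P}(A(t,x))\times\mathbb{P}(B(t,x))$ in a function or a kernel, we mean its integral against $\lambda(da)\mu(db)$.

A trajectory consists of jump times $t_1,t_2,\dots$, strictly increasing from $t_0:=0$ as long as they are finite, and states $x_0,x_1,\dots$. The state process is $\xi_t:=x_n$ for $t_n\le t<t_{n+1}$. From time $t_\infty:=\lim_n t_n$ on, it stays in an isolated cemetery state.

\begin{definition}
A policy $\pi$ of the maximizer is a sequence of stochastic kernels $\pi_n(da|x_0,t_1,x_1,\dots,t_n,x_n,t)$, $t>t_n$, concentrated on $A(t,x_n)$. The kernel $\pi_n$ is used for $t\in(t_n,t_{n+1}]$, and the resulting mixed action is denoted by $\pi_t$. The policy is Markov if $\pi_t$ is a measurable function of $(t,\xi_{t-})$ for $t<t_\infty$. Policies $\psi$ of the minimizer are defined likewise. The sets of all policies of the two players are $\Pi$ and $\Psi$.
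\end{definition}

Given $(\pi,\psi)\in\Pi\times\Psi$, let $\tilde q_t(dy):=\tilde q(dy|t,\xi_{t-},\pi_t,\psi_t)$ for $0<t<t_\infty$, and $\tilde q_t:=0$ afterwards. The law $P_x^{\pi,\psi}$ is the unique one under which $x_0=x$ and the marked point process $(t_n,x_n)_{n\ge1}$ has dual predictable projection $\tilde q_t(dy)dt$; see \cite{Jacod,KR}. Put $J_n:=(t_n,t_{n+1}]\cap[0,T]$. For each $n\ge0$ and each measurable $f\ge0$ on $[0,T]\times S\times S$,
\begin{equation}\label{eq:comp}
E_x^{\pi,\psi}\big[f(t_{n+1},x_n,x_{n+1});\,t_{n+1}\le T\big]
=E_x^{\pi,\psi}\int_{J_n}\int_S f(t,x_n,y)\,\tilde q_t(dy)\,dt .
\end{equation}
This is just the definition of the dual predictable projection, applied to the predictable function equal to $f(t,\xi_{t-},y)$ for $t\in J_n$ and to zero otherwise.

The payoff to the maximizer is
\[
W(x,\pi,\psi):=E_x^{\pi,\psi}\int_0^T r(t,\xi_t,\pi_t,\psi_t)\,dt+E_x^{\pi,\psi}[g(T,\xi_T)].
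\]
Under our conditions both expectations will be shown to be finite. In time integrals, $\xi_t$ and $\xi_{t-}$ are interchangeable. The lower and upper values are
\[
L(x):=\sup_{\pi\in\Pi}\inf_{\psi\in\Psi}W(x,\pi,\psi)\ \le\ U(x):=\inf_{\psi\in\Psi}\sup_{\pi\in\Pi}W(x,\pi,\psi).
\]

\begin{definition}
The game has the value $V$ if $L=U=V$ on $S$. A policy $\pi^*\in\Pi$ is optimal if $\inf_\psi W(\cdot,\pi^*,\psi)=U$ on $S$, and $\psi^*\in\Psi$ is optimal if $\sup_\pi W(\cdot,\pi,\psi^*)=L$ on $S$.
\end{definition}

\section{Conditions and relevant facts}\label{sec:cond}

From now on, time is restricted to $[0,T]$, in $\mathbb{K}$ as elsewhere, unless we say otherwise.

\begin{condition}\label{con:drift}
There are measurable functions $w_0,w_1:S\to[1,\infty)$ and positive constants $c_0,c_1,M_0,M_1$ such that, for all $(t,x,a,b)\in\mathbb{K}$,
\begin{itemize}
\item[(a)] $\int_S w_i(y)\,q(dy|t,x,a,b)\le c_iw_i(x)$ for $i=0,1$;
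\item[(b)] $|r(t,x,a,b)|\le M_0w_0(x)$ and $|g(T,x)|\le M_0w_0(x)$;
\item[(c)] $q_xw_0(x)\le M_1w_1(x)$.
\end{itemize}
\end{condition}

\begin{condition}\label{con:cont}
For each $(t,x)$ and each measurable $f$ on $S$ with $f/w_0$ bounded, the functions $r(t,x,a,b)$ and $\int_S f(y)\,q(dy|t,x,a,b)$ are separately continuous in $a\in A(t,x)$ and $b\in B(t,x)$.
\end{condition}

These conditions follow from Conditions 3.1 and 3.2 of \cite{GZ}. There, continuity is joint in $(a,b)$, and is stated for $\delta_x$ plus a state-dependent positive multiple of $q$, which is equivalent to stating it for $q$. It is also assumed in \cite{GZ} that $q_x\le M_0w_0(x)$, and that $A(t,x)$ and $B(t,x)$ lie in compact sets independent of $t$. We need neither assumption.

Under Condition \ref{con:drift}, put $c:=\max\{c_0,c_1\}$, $\beta:=c+2$ and $m:=M_1w_1/w_0$. Since $m(x)\ge q_x$, the kernel
\[
p(dy|t,x,a,b):=q(dy|t,x,a,b)+m(x)\delta_x(dy)
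\]
satisfies $p\ge\tilde q\ge0$. Define two weights by
\[
\varphi(t,x):=M_0e^{\beta(T-t)}w_0(x),\qquad \Phi(t,x):=(m(x)+\beta)\,\varphi(t,x).
\]
Then $\Phi=M_0e^{\beta(T-t)}(M_1w_1+\beta w_0)$. Hence both $f=\varphi$ and $f=\Phi$ satisfy $\partial_tf=-\beta f$ and
\begin{equation}\label{eq:drift}
\begin{aligned}
\int_S f(t,y)\,q(dy|t,x,a,b)&\le c\,f(t,x),\\
\int_S f(t,y)\,p(dy|t,x,a,b)&\le (m(x)+c)\,f(t,x).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:int}
Under Condition \ref{con:drift}, for all $x\in S$ and $(\pi,\psi)\in\Pi\times\Psi$,
\[
P_x^{\pi,\psi}(t_\infty>T)=1\qquad\text{and}\qquad E_x^{\pi,\psi}\int_0^T\Phi(t,\xi_t)\,dt\le\tfrac12\Phi(0,x).
\]
\end{lemma}

\begin{proof}
Drop the indices of $P$ and $E$, and set
\[
\alpha_n:=E[\Phi(t_n,x_n);\,t_n\le T],\qquad \gamma_n:=E\int_{J_n}\Phi(t,x_n)\,dt .
\]
For $t\in J_n$, (\ref{eq:drift}) gives $\int_S\Phi(t,y)\tilde q_t(dy)\le\Phi(t,x_n)\tilde q_t(S)+c\,\Phi(t,x_n)$. Integrate over $J_n$, take expectations, and apply (\ref{eq:comp}) on each side to get
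\[
\alpha_{n+1}\le E[\Phi(t_{n+1},x_n);\,t_{n+1}\le T]+c\gamma_n .
\]
Since $\partial_t\Phi=-\beta\Phi$, on $\{t_n\le T\}$ we have
\[
\Phi(t_{n+1}\wedge T,x_n)+(c+2)\int_{J_n}\Phi(t,x_n)\,dt=\Phi(t_n,x_n).
\]
Therefore $\alpha_{n+1}+2\gamma_n\le\alpha_n$, and so $2\sum_n\gamma_n\le\alpha_0=\Phi(0,x)$. Next, $m\le\Phi/M_0$, so (\ref{eq:comp}) with $f=1$ gives $P(t_{n+1}\le T)\le\gamma_n/M_0\to0$. Thus $t_\infty>T$ almost surely. The intervals $J_n$ then partition $(0,T]$, and the expectation in the statement equals $\sum_n\gamma_n$.
\end{proof}

For the one-shot games we use two classical theorems.
\begin{itemize}
\item[(S)] \emph{Measurable selection} (\cite[Corollary 1]{BP}, \cite[Theorem 2]{HPV}). Let $X,Y$ be Borel spaces, and let $C\subseteq X\times Y$ be measurable with nonempty compact sections $C_x$. Let $f:C\to\mathbb{R}$ be measurable, with each $f(x,\cdot)$ upper semicontinuous on $C_x$. Then $\max_{y\in C_x}f(x,y)$ is attained at a measurable function of $x$, and hence is measurable.
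\item[(M)] \emph{Minimax} (\cite{Fan}). Let $X,Y$ be nonempty compact convex subsets of Hausdorff topological vector spaces. If $f:X\times Y\to\mathbb{R}$ is affine and continuous in each variable separately, then $\max_X\min_Yf=\min_Y\max_Xf$.
\end{itemize}

\begin{lemma}\label{lem:static}
Let $h$ be measurable on $\mathbb{K}$. Suppose that, for each $z=(t,x)$, the function $h(z,\cdot,\cdot)$ is bounded and separately continuous. Then
\[
\val h(z):=\sup_{\lambda\in\mathbb{P}(A(z))}\ \inf_{\mu\in\mathbb{P}(B(z))}h(z,\lambda,\mu)
\]
is measurable, and there are measurable maps $z\mapsto\lambda^*(z)\in\mathbb{P}(A(z))$ and $z\mapsto\mu^*(z)\in\mathbb{P}(B(z))$ such that
\begin{equation}\label{eq:saddle}
h(z,\lambda,\mu^*(z))\le\val h(z)\le h(z,\lambda^*(z),\mu)
\end{equation}
for all $z$, $\lambda\in\mathbb{P}(A(z))$ and $\mu\in\mathbb{P}(B(z))$.
\end{lemma}

\begin{proof}
The sets $\mathbb{P}(A(z))$ and $\mathbb{P}(B(z))$ are nonempty, compact and convex. The integral of a measurable function is jointly measurable in a parameter and in the measure \cite[Proposition 7.29]{BS}. So the graph $\{(z,\lambda):\lambda(A(z))=1\}$, its analogue for $B$, and the function $h(z,\lambda,\mu)$ are measurable. By Fubini's theorem and bounded convergence, $h(z,\lambda,\mu)$ is affine and continuous in each of $\lambda$ and $\mu$.

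By (S) applied to $-h$, the function $\min_\mu h(z,\lambda,\mu)$ is measurable in $(z,\lambda)$. As an infimum of continuous functions, it is upper semicontinuous in $\lambda$. Applying (S) again gives the measurability of $\val h$ and the map $\lambda^*$. Exchanging the players gives a measurable $\mu^*$ attaining $\min_\mu\max_\lambda h$, which equals $\val h$ by (M).
\end{proof}

\section{Main statement}\label{sec:main}

Assume Conditions \ref{con:drift} and \ref{con:cont}. Let $\mathcal{U}$ be the set of measurable functions $u$ on $[0,T]\times S$ with $|u|\le\varphi$. We measure distances in $\mathcal{U}$ with the larger weight:
\[
d(u,v):=\sup_{t,x}\frac{|u(t,x)-v(t,x)|}{\Phi(t,x)} .
\]
The space $(\mathcal{U},d)$ is complete, because $\mathcal{U}$ is closed under pointwise limits. Its diameter is at most $1$, because $2\varphi\le\Phi$. For $u\in\mathcal{U}$, put
\[
h_u(t,x,a,b):=r(t,x,a,b)+\int_S u(t,y)\,p(dy|t,x,a,b).
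\]
By Condition \ref{con:drift}(b) and (\ref{eq:drift}),
\begin{equation}\label{eq:hbound}
|h_u|\le\varphi+(m+c)\varphi\le\Phi .
\end{equation}
Together with Condition \ref{con:cont}, this shows that Lemma \ref{lem:static} applies to $h_u$. We can thus define the measurable function
\[
G[u](t,x):=e^{-m(x)(T-t)}g(T,x)+\int_t^Te^{-m(x)(s-t)}\val h_u(s,x)\,ds .
\]
This is the operator of \cite{GZ}, for our particular choice of $m$.

\begin{proposition}\label{prop:fix}
Under Conditions \ref{con:drift} and \ref{con:cont}, the operator $G$ maps $\mathcal{U}$ into itself, and
\begin{equation}\label{eq:contr}
d(G[u],G[v])\le\frac{d(u,v)}{1+d(u,v)},\qquad u,v\in\mathcal{U}.
\end{equation}
It has a unique fixed point $u^*$ in $\mathcal{U}$, and $d(G^n[u],u^*)\le1/(n+1)$ for all $u\in\mathcal{U}$ and $n\ge0$.
\end{proposition}

\begin{proof}
The derivative in $s$ of $e^{-m(x)(s-t)}\varphi(s,x)$ is $-e^{-m(x)(s-t)}\Phi(s,x)$, so
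\begin{equation}\label{eq:key}
e^{-m(x)(T-t)}\varphi(T,x)+\int_t^Te^{-m(x)(s-t)}\Phi(s,x)\,ds=\varphi(t,x).
\end{equation}
Since $|g(T,\cdot)|\le\varphi(T,\cdot)$ and $|\val h_u|\le\Phi$, it follows that $|G[u]|\le\varphi$.

Let $u,v\in\mathcal{U}$, $\varepsilon:=d(u,v)$ and $\Delta:=|G[u]-G[v]|$. We have just seen that $\Delta\le2\varphi$. By (\ref{eq:drift}), $|h_u-h_v|\le\varepsilon(m+c)\Phi$ for all actions, so $|\val h_u-\val h_v|$ obeys the same bound. Now (\ref{eq:key}) gives
\[
\Delta\le\varepsilon(m+c)\varphi=\varepsilon(\Phi-2\varphi)\le\varepsilon(\Phi-\Delta).
\]
Thus $(1+\varepsilon)\Delta\le\varepsilon\Phi$, which is (\ref{eq:contr}).

The function $\varepsilon/(1+\varepsilon)$ is increasing and takes $1/(n+1)$ to $1/(n+2)$. By induction, the nested sets $G^n[\mathcal{U}]$ have diameters at most $1/(n+1)$. Hence $G^n[0]$ is a Cauchy sequence, and its limit $u^*$ is a fixed point because $G$ is continuous. Every fixed point lies in all the sets $G^n[\mathcal{U}]$, which gives uniqueness and the error bound.
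\end{proof}

\begin{theorem}\label{thm:main}
Under Conditions \ref{con:drift} and \ref{con:cont}, the game has the value $V=u^*(0,\cdot)$, and there are optimal Markov policies $\pi^*\in\Pi$ and $\psi^*\in\Psi$. They satisfy $W(x,\pi^*,\psi^*)=V(x)$ for all $x\in S$.
\end{theorem}

\begin{proof}
Write $u:=u^*$. The equation $u=G[u]$ reads
\[
e^{-m(x)t}u(t,x)=e^{-m(x)T}g(T,x)+\int_t^Te^{-m(x)s}\val h_u(s,x)\,ds .
\]
So $u(T,x)=g(T,x)$, and $u(\cdot,x)$ is absolutely continuous. Its derivative agrees almost everywhere with $u'(\cdot,x)$, where we define $u':=mu-\val h_u$ at every point. Put $D(t,x,y):=u(t,y)-u(t,x)$. By (\ref{eq:hbound}), (\ref{eq:drift}) and $\tilde q\le p$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
|r|\le\Phi,\qquad |u'|\le2\Phi,\\
\int_S|D(t,x,y)|\,\tilde q(dy|t,x,a,b)\le(2m(x)+c)\varphi(t,x)\le2\Phi(t,x).
\end{gathered}
\end{equation}
Moreover, $\int_SD\,d\tilde q=\int_Su\,dp-mu$, so on $\mathbb{K}$ we have
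\begin{equation}\label{eq:gap}
r+u'+\int_SD\,d\tilde q=h_u-\val h_u .
\end{equation}

Fix $x\in S$ and $(\pi,\psi)\in\Pi\times\Psi$. By Lemma \ref{lem:int}, almost every path has finitely many jumps in $[0,T]$. Adding the increments of $u(t,\xi_t)$ between jumps and at jumps gives
\[
g(T,\xi_T)=u(0,x)+\int_0^Tu'(t,\xi_t)\,dt+\sum_{n\ge0:\ t_{n+1}\le T}D(t_{n+1},x_n,x_{n+1}).
\]
Apply (\ref{eq:comp}) to the positive and negative parts of $D$, and sum over $n$. By (\ref{eq:bounds}) and Lemma \ref{lem:int}, both results are finite. So the sum above is integrable, with expectation
\[
E_x^{\pi,\psi}\int_0^T\int_SD(t,\xi_{t-},y)\,\tilde q_t(dy)\,dt .
\]
The time integrals of $u'$ and $r$ are integrable by the same bounds. Thus $g(T,\xi_T)$ is integrable, $W(x,\pi,\psi)$ is finite, and (\ref{eq:gap}) yields
\begin{equation}\label{eq:verif}
W(x,\pi,\psi)=u(0,x)+E_x^{\pi,\psi}\int_0^T\big\{h_u(t,\xi_{t-},\pi_t,\psi_t)-\val h_u(t,\xi_{t-})\big\}\,dt .
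\end{equation}

Take $\lambda^*,\mu^*$ from Lemma \ref{lem:static} with $h=h_u$, and define Markov policies by $\pi^*_t:=\lambda^*(t,\xi_{t-})$ and $\psi^*_t:=\mu^*(t,\xi_{t-})$. (For $t>T$, use any measurable selectors of the action sets, which exist by (S) with $f=0$.) By (\ref{eq:saddle}), the integrand in (\ref{eq:verif}) is nonnegative if $\pi=\pi^*$, and nonpositive if $\psi=\psi^*$. Therefore
\[
U(x)\le\sup_{\pi\in\Pi}W(x,\pi,\psi^*)\le u(0,x)\le\inf_{\psi\in\Psi}W(x,\pi^*,\psi)\le L(x)\le U(x),
\]
and equality holds throughout. For the pair $(\pi^*,\psi^*)$ the integrand vanishes, so $W(x,\pi^*,\psi^*)=u(0,x)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The theorem of Guo and Zhang follows from two short estimates for the weight $\Phi$. Proposition \ref{prop:fix} produces the fixed point, and Lemma \ref{lem:int} justifies taking expectations along the path. Compactness and continuity in the actions serve only to solve the one-shot games. Under the same conditions, the proof also bounds the error of value iteration:
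\[
|G^n[0](0,x)-V(x)|\le\frac{M_0e^{\beta T}\big(M_1w_1(x)+\beta w_0(x)\big)}{n+1},\qquad x\in S,\ n\ge0 .
\]

\end{document}
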